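# When depth is free: Sharp sample complexity for uniformly random interpolating ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A width-$W$ depth-$D$ ReLU network is drawn uniformly from the parameters in $[-M,M]$ that fit $n$ labels to precision $\tau$. When a $w$-by-$d$ network explains the labels, Madhow and Wang bound the risk by $\tilde O(wdWD/n)$. We remove the factor $D$. If the label distribution is diffuse at scale $\tau$ and $W\gtrsim\log D$, the risk is $\tilde O((wdW+w^2d^2)/n)$ once $n$ passes a threshold $\tilde O(D/W)$. This holds although the parameters that generalize occupy only an $e^{-\Omega(D)}$ fraction of the volume. Without diffuseness, depth contributes one additive term $\tilde O(D/n)$. We also prove matching lower bounds on the risk. For a witness of fixed size, the worst-case sample complexity is $\tilde\Theta(W+D/W)$ with diffuse labels and $\tilde\Theta(W+D)$ in general.

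## 1 Introduction

Neural networks that are large enough to fit random labels still generalize on real ones (Zhang et al., 2017). To see how much of this is owed to the architecture, one can discard the optimizer and choose at random among the parameters that fit the data. Chiang et al. (2023) found that this rule works in small experiments. Buzaglo et al. (2024) gave an explanation for quantized weights: a narrow network that produces the labels has many copies inside a wide one. Madhow and Wang (2026) carried the argument over to deep networks with continuous weights. They call the small network a *witness* and its copies *deep lifts*.

We work in their setting. Let $\Pi$ be the uniform distribution on width-$W$ depth-$D$ ReLU networks $g_\phi$ with parameters in $[-M,M]$. Given inputs $x_i\sim\mu_X$ and labels $y_i=f(x_i)$, set

$$
S=\Big\{\phi:\max_{i\le n}\|g_\phi(x_i)-y_i\|_\infty\le\tau\Big\},\qquad
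\Delta_\tau(\phi)=\Pr_{x\sim\mu_X}\big[\|g_\phi(x)-f(x)\|_\infty>\tau\big].
$$

The learner returns $\hat\theta\sim U:=\Pi(\cdot\mid S)$. The main theorem of Madhow and Wang gives $\Delta_\tau(\hat\theta)=\tilde O(wdWD/n)$ whenever a $w$-by-$d$ witness approximates $f$ to within $\tau/2$. Their lift switches off every superfluous neuron, so the bound charges for all $WD$ of them. This leaves a basic question open:

> **How many samples do excess width and excess depth actually cost?**

We answer it up to logarithmic factors.

**Width and depth add.** With the same witness assumption, the risk is $\tilde O((wdW+w^2d^2+D)/n)$ (Theorem 1).

**Depth disappears from the rate for diffuse labels.** Suppose that $D$ balls of radius $2\tau$ cannot cover more than half of the label distribution, and that $W\gtrsim\log D$. After $\tilde O(D/W)$ samples, the risk is $\tilde O((wdW+w^2d^2)/n)$ (Theorem 2). This is our main result. No lower bound on the volume of generalizing parameters can give it alone.

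**Both sample complexities are sharp.** Learning a linear function of one variable can require $\tilde\Omega(W+D/W)$ samples. Without diffuseness, the worst-case risk is $\tilde\Omega(\min\{1,(W+D)/n\})$ (Theorem 3).

**Key techniques.** Our lifts leave almost all superfluous layers random and send a signal through them. These layers inflate the signal exponentially, and deflating it takes one exponentially small weight. We show that an interpolator pays this same price whether or not it generalizes, so the price cancels from the posterior. The only way to avoid it is to map every training input to the zero vector at some layer. Such networks pay $2^{-W}$ for each distinct output value, and they are the source of our lower bounds in $D$.

### 1.1 Related work

The closest result is that of Madhow and Wang (2026). We use their numerator/denominator decomposition and their lift for the few layers that compute. Lemma 11 adapts their memorization gadget. Related volume arguments for discrete weights appear in Buzaglo et al. (2024), Harel et al. (2024) and Dziugaite and Roy (2025).

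Nagayasu and Watanabe (2023) silence superfluous neurons with negative weights, as we do. In their bound on the Bayesian free energy, the coefficient of $\log n$ is independent of the excess depth, but the additive constant is not controlled in $W$ and $D$. Yoshida et al. (2025) treat exact interpolation in analytic models. Vaintrob and Hänni (2026) treat mean-field priors at fixed depth. Limitations of random interpolators were observed by Peleg and Hein (2024) and proved for matrix factorization by Alexander et al. (2025).

Several ingredients have precedents. Ratios of prior masses appear in the posterior contraction theory of Ghosal et al. (2000). Hanin and Nica (2020) use sign symmetry to show that depth over width governs fluctuations in random ReLU networks. The probability $2^{-W}$ is familiar from work on dying ReLUs (Lu et al., 2018; Rister and Rubin, 2020). We also use bit extraction (Bartlett et al., 1998), Cantor encoding (Siegelmann and Sontag, 1995) and Birnbaum's (1948) peakedness comparison.

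## 2 Preliminaries

A parameter $\phi$ consists of matrices $A_1\in\mathbb R^{W\times p}$ and $A_2,\dots,A_D\in\mathbb R^{W\times W}$, biases $b_k\in\mathbb R^W$, and a readout $R\in\mathbb R^{s\times W}$. With $\sigma(z)=\max\{z,0\}$,

$$
x_0^\phi=x,\qquad x_k^\phi=\sigma(A_kx_{k-1}^\phi+b_k),\qquad g_\phi(x)=Rx_D^\phi .
$$

The set of parameters with all entries in $[-M,M]$ is $\mathcal C_M(W,D)$. Inputs are i.i.d. from a distribution $\mu_X$ on $[-X,X]^p$. We write

$$
L=\log\big(MWD(2+X)(2+1/\tau)\big),\qquad \kappa=M\sqrt{W/6},\qquad \lambda=\log\kappa .
$$

A random layer typically multiplies the norm of its input by $\kappa$. The positive constants $c,C$ depend only on $p$ and $s$ and may change from line to line. A tilde hides such constants and logarithmic factors.

## 3 Regression setting

The following is the hypothesis of Madhow and Wang's main theorem.

**Assumption A (Small witness).** We have $M\ge1$, $W>w$, $D\ge d$ and $y_i=f(x_i)$. Some $\theta\in\mathcal C_M(w,d)$ satisfies $\|g_\theta(x)-f(x)\|_\infty\le\tau/2$ on the support of $\mu_X$.

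### 3.1 Regression with a small witness

**Theorem 1 (Additive rate).** *Suppose Assumption A holds and $W\ge C$. For all $\tau>0$, $n\ge1$ and $\delta\in(0,1)$,*

$$
\Pr_{x^n,\hat\theta}\big[\Delta_\tau(\hat\theta)\ge t_n\big]\le\delta,\qquad
t_n=\frac{CL^3(wdW+w^2d^2)+CLD+\log(1/\delta)}{n}.
$$

Each of $wdW$, $w^2d^2$ and $D$ is at most $wdWD$. For $W<C$, the earlier bound is already $\tilde O(dD/n)$. A witness of fixed size therefore gives the rate $\tilde O((W+D)/n)$ in every admissible architecture.

**Example: Hölder functions.** A $\beta$-Hölder function on $[0,1]^p$ has a witness with $w=O(\tau^{-p/\beta})$ and $d=O(\log(1/\tau))$ (Schmidt-Hieber, 2020, Theorem 5). Madhow and Wang obtain the risk $\tilde O(WD\tau^{-p/\beta}/n)$. Theorem 1 gives $\tilde O((W\tau^{-p/\beta}+D)/n)$.

### 3.2 Regression with diffuse labels

**Definition (Diffuse labels).** The labels are *diffuse* if every union of $D$ closed $\ell_\infty$ balls of radius $2\tau$ contains $f(x)$ with probability at most $1/2$.

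For example, this holds if one coordinate of $f(x)$ has density at most $\Lambda_0$ and $\tau\le1/(8\Lambda_0D)$. It is a mild condition when $\tau$ is a numerical precision.

**Theorem 2 (Depth-free rate).** *Suppose Assumption A holds, $\tau\le1$, and the labels are diffuse. If $W\ge C\log(2D)$ and $n\ge CLD/W$, then for all $\delta\in(0,1)$,*

$$
\Pr_{x^n,\hat\theta}\big[\Delta_\tau(\hat\theta)\ge t_n\big]\le\delta,\qquad
t_n=C\,\frac{(L+\log n)^7(wdW+w^2d^2)+\log(1/\delta)}{n}.
$$

**Remark (Volume alone does not suffice).** For diffuse labels, $\tau\le1$ and $W,D\ge C$, we show in (7) that $\Pi(\Delta_\tau\le1/4)\le e^{-\lambda D/3}$. A bound of the form $\log(1/\text{volume of generalizing lifts})/n$ is thus at least $\lambda D/(3n)$, however the lifts are chosen.

### 3.3 Regression with too few samples

**Theorem 3 (Lower bounds).** *There are absolute constants $c,C,X$ such that the following holds for all $M\ge1$ and $W,D\ge C$. Put $L_0=\log(MWD)$.*

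*(a) Let $p=s=1$, let $\mu_X$ be uniform on $[-X,X]$, and take $f(x)=x/X$ and $\tau=1/(DW^6)$. The labels are diffuse, and $f$ has an exact witness with $w=2$ and $d=1$. For every training set of size*

$$
1\le n\le c\,(W+D/W)/L_0^2,
$$

*we have $U(\Delta_\tau\le c)\le1/10$.*

*(b) Suppose $N^*:=c(W+D)/L_0^4\ge2$. For every $n\ge1$ there is a problem satisfying Assumption A, with $p\le10$, $s\le9$, $w\le18$, $d=1$ and $\tau\ge1/(DW^6)$, for which*

$$
\Pr_{x^n,\hat\theta}\big[\Delta_\tau(\hat\theta)\ge c\min\{1,N^*/n\}\big]\ge4/5 .
$$

Part (b) matches Theorem 1 in $W$, $D$ and $n$. Part (a) matches the sample size that Theorem 2 needs for small constant risk. When $W<C\log(2D)$, it is matched by Theorem 1 instead.

Theorems 2 and 3(a) also exhibit an abrupt transition when $D\gg W^2$ and $W\ge C\log(2D)$. Near $n=D/W$, a polylogarithmic increase in $n$ takes the risk from a constant to $\tilde O(W^2/D)$.

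## 4 Proof Sketch

The full proofs are in the appendices. We call $\log(1/\Pi(E))$ the *cost* of an event $E$.

**Signals through random layers.** Near a generic input, a stack of $T$ random layers is affine. On a subspace of fixed dimension, its condition number can be kept below $Ce^{CT/W}$ at cost $O(1+T/W)$. We compute the witness, shrink its output, pass it through such a stack, and invert the affine map at the end (Lemma 5). Removing the gain $\kappa^T$ costs $O(\lambda T)$. This proves Theorem 1.

**Cancelling the cost of depth.** An input *vanishes* at layer $k$ if $x_k^\phi=0$, and *survives* if it never vanishes. Let $q_D$ be a moment, of order close to $-1$, of the output norm of $D$ bias-free layers. A monotone coupling shows that a fixed input survives and is fitted with probability at most $4q_D$ (Lemma 8). Conversely, $D$ layers transmit a scalar with probability at least $q_De^{-\tilde O(W)}$ (Lemma 9). The factor $q_D$ cancels, so we never need its value.

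If all training inputs vanish, then well-separated labels must vanish at different layers. Each such layer costs about $W$. Beyond $\tilde O(D/W)$ labels this exceeds the cost of our lift, and Theorem 2 follows.

**Cheap memorizers.** We construct a network that records the layer at which its input vanished. It realizes $K$ output values at cost about $KW$, without paying $\lambda D$ (Lemma 13). For small samples it outweighs all networks that generalize. For the bound in $W$, we show that a typical first layer makes $\Omega(W)$ test points separately hard to predict.

## 5 Conclusion

For uniformly random interpolators, excess width costs a linear number of samples. Excess depth costs $D$ samples in the worst case. With diffuse labels it only sets a threshold near $D/W$ and then leaves the rate, up to logarithms.

We have not optimized constants or logarithms, and we do not claim that the dependence on $w$ and $d$ is optimal. Our $\tilde\Omega(D)$ example uses several outputs and an inexact witness. For scalar outputs or exact witnesses, the worst case remains between $W+D/W$ and $W+D$.

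## Appendix A. Pinned layers

Throughout the appendices, $M\ge1$ and $W$ exceeds a sufficiently large constant. We write $\bar z=(z,1)$ and identify $\mathbb R^r$ with the first $r$ coordinates of $\mathbb R^W$.

A *block* is a run of consecutive hidden layers that excludes the first. A block has a property *at cost $B$* if the property holds on an event of probability at least $e^{-B}$ that depends only on the block's parameters. Costs of disjoint blocks add.

Let $a$ be uniform on a cube $[-M,M]^N$. We use two facts.

**(F1)** For $z\ne0$, the variable $\langle a,z\rangle$ has an even log-concave density bounded by $1/(M\|z\|_2)$ (Prékopa, 1973; Ball, 1986). Its variance is $M^2\|z\|_2^2/3$, and its fourth moment is at most three times the squared variance.

**(F2)** For a linear map $J$ and a symmetric convex set $K$, the function $y\mapsto\Pr[Ja\in y+K]$ is even and log-concave (Prékopa, 1973). In particular, it is largest at $0$.

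Suppose $M\|h_i\|_1\le Y$ for $i\le m$. Covering $[-Y,Y]^m$ by cubes of side $2\eta$ and applying (F2) gives

$$
\Pr\Big[\max_{i\le m}|\langle a,h_i\rangle|\le\eta\Big]\ge\lceil Y/\eta\rceil^{-m}.\tag{1}
$$

**Lemma 4 (Pinning a layer).** *Let $B\in[-M,M]^{r'\times(r+1)}$, with $r,r'\le W$, and let $0<\rho\le1$. At cost $(r+1)r'\log(2M/\rho)+\chi$, a layer acts as $z\mapsto\sigma(B'\bar z)\in\mathbb R^{r'}$, where $B'$ is entrywise within $\rho$ of $B$. This holds:*

1. *on $\mathbb R_+^r$, with $\chi=(r+1)W\log2$;*
2. *on $\{z\in\mathbb R^r:\|z\|_1\le1/2\}$, with $\chi=W\log4$;*
3. *for the first layer on $[-X,X]^p$, with $\chi=CW\log(2+X)$.*

*Proof.* Each of the $(r+1)r'$ prescribed parameters lies within $\rho$ of its target with probability at least $\rho/(2M)$. It remains to make the other neurons output zero. In case 1, require their biases and their $r$ relevant weights to be nonpositive. In case 2, require biases at most $-M/2$. In case 3, require such biases together with weights of magnitude at most $M/(2pX+2)$. ∎

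A readout is pinned in the same way, with $\chi=0$.

A *program* is a ReLU network of width at most $W$ with parameters in $[-M,M]$. Pinning a program of width $u$ and depth $\ell$ costs at most

$$
C\big(\ell uW+WL+\ell u^2\log(2M/\rho)\big).\tag{2}
$$

Every layer has absolute row sums at most $M(W+p+1)$. So on inputs bounded by $X+2$, pinning a program and changing its input by $\eta\le1$ changes its output by at most

$$
e^{C\ell L}(\rho+\eta).\tag{3}
$$

A program can double a nonnegative number held in two copies, using the layer $(y,y')\mapsto(y+y',y+y')$. It follows that $\ell$ ReLU layers of width $u\le W/2$ with parameters bounded by $2^q$, $q\ge1$, are computed by a program of width $2u$ and depth $O(\ell q)$. Indeed, scale the activations of layer $k$ by $2^{-qk}$ and then double $q\ell$ times.

## Appendix B. Amplifier gadget

In the next lemma, constants may depend on $r$. We apply it only with $r\in\{1,6,s\}$.

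**Lemma 5 (Random layers carry a signal).** *Let $T\ge C$ and $\eta\in(0,1)$, and put $B=C(W+T/W+\log(M/\eta))$.*

*(a) There is a deterministic $H\in[\kappa^{T/2},\kappa^T]$ with the following property. At cost $B$, a block of $T$ layers maps every $t\in[0,1]^r$ to a point of $\mathbb R_+^r$ within $\eta H$ of $Ht$ in $\ell_\infty$.*

*(b) At cost $r^2\lambda T+B$, the same holds with $H=1$.*

*Proof.* Put $m=T-2$. We first treat the $m$ middle layers, which we number $1,\dots,m$.

**Linearization.** Write $\bar A_k=(A_k,b_k)$. Set $v_0=0$ and $v_k=\sigma(\bar A_k\bar v_{k-1})$. Let $P_k$ be the diagonal projection onto the support of $v_k$. Let $V_0\in\mathbb R^{(W+1)\times(r+1)}$ have columns $e_1,\dots,e_r,e_{W+1}$, and define

$$
J_k=P_k\bar A_kV_{k-1},\qquad V_k=\begin{pmatrix}J_k\\ e_{r+1}^\top\end{pmatrix},\qquad G_k=V_k^\top V_k=J_k^\top J_k+e_{r+1}e_{r+1}^\top .
$$

The last column of $V_k$ is $\bar v_k$, and $G_0=I$. When $G_{k-1}$ is invertible, define $E_k$ by

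$$
J_k^\top J_k=\kappa^2G_{k-1}^{1/2}(I+E_k)G_{k-1}^{1/2}.
$$

Each row $a$ of $\bar A_k$ is symmetric. Conditionally on earlier layers,

$$
\mathbb E\big[\mathbf 1\{\langle a,\bar v_{k-1}\rangle>0\}\,aa^\top\big]=\tfrac{M^2}{6}I .
$$

The rows are independent, and $V_{k-1}G_{k-1}^{-1/2}$ has orthonormal columns. Hence $\mathbb EE_k=0$ and, by (F1), $\mathbb E\|E_k\|_F^2\le C/W$.

Let $\mathcal E_k$ be the event that $\|E_k\|_F\le1/2$ and that every row satisfies

$$
|\langle a,\bar v_{k-1}\rangle|\ge M\|\bar v_{k-1}\|_2/W^2 .\tag{4}
$$

By Markov's inequality and (F1), its conditional probability is at least $1-C/W$. On $\mathcal E_k$, the matrix $G_k$ is invertible.

**Conditioning.** Let $Q$ be the law obtained by drawing the layers in order, each conditioned on $\mathcal E_k$. Then $\Pi\ge(1-C/W)^mQ$ as measures. Given earlier layers, we have $\mathbb E_Q\|E_k\|_F^2\le C/W$. Cauchy–Schwarz on the complement of $\mathcal E_k$ gives $\|\mathbb E_QE_k\|_F\le C/W$.

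Note that $1\le(6/W)\kappa^2\operatorname{tr}G_{k-1}$. Also, $\det(I+E)^{-1}\le1-\operatorname{tr}E+C\|E\|_F^2$ whenever $\|E\|_F\le1/2$. So the conditional expectations satisfy

$$
\mathbb E_Q\operatorname{tr}G_k\le e^{C/W}\kappa^2\operatorname{tr}G_{k-1},\qquad
\mathbb E_Q\det(I+E_k)^{-1}\le e^{C/W}.
$$

Apply the maximal inequality to the two resulting nonnegative supermartingales, and use $G_k\succeq J_k^\top J_k$. With $Q$-probability at least $1/2$, for all $1\le k\le m$,

$$
\operatorname{tr}G_k\le4(r+1)\kappa^{2k}e^{Ck/W},\qquad
\det(J_k^\top J_k)\ge\tfrac14\kappa^{2k(r+1)}e^{-Ck/W}.
$$

On this event, all singular values of $J_k$ and $V_k$ lie in $[\kappa^k/\Lambda,\kappa^k\Lambda]$, where $\Lambda=Ce^{CT/W}$. The event has cost $O(1+T/W)$.

**The affine region.** Set $\varepsilon=\Lambda^{-2}W^{-3}$. For $u\in[0,2\varepsilon]^r$, every row $a$, and $0\le k\le m$,

$$
|\langle a,V_k(u,0)\rangle|\le2M\sqrt{r(W+1)}\,\kappa^k\Lambda\varepsilon<M\|\bar v_k\|_2/W^2 .\tag{5}
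$$

By (4), (5) and induction, $u$ has the same activation pattern as $0$. The middle layers therefore map $u$ to $J_m\bar u$.

**The outer layers.** Pin the block's first layer so that it maps $t$ to $u=\varepsilon t'$, with $t'\in\mathbb R_+^r$ and $\|t'-t\|_\infty\le\eta/2$. Put

$$
H=\varepsilon\kappa^m/(\Lambda W)=\kappa^{T-2}\Lambda^{-3}W^{-4}.
$$

Since $W\le6\kappa^2$, we have $\kappa^{T/2}\le H\le\kappa^T$ for large $W$ and $T$.

In the last layer, fix a neuron $i\le r$ and let $a^*=(H/\varepsilon)J_m(J_m^\top J_m)^{-1}e_i$. Then $\langle a^*,J_m\bar u\rangle=Ht_i'$ and $\|a^*\|_2\le1/W$. Require the bias to have magnitude at most $\eta/4$. Require the weights to equal $a^*+a'$, where

$$
\|a'\|_\infty\le(1-1/W)M,\qquad \|J_m^\top a'\|_\infty\le\frac{\eta H}{4(r+1)} .
$$

The first constraint on $a'$ has probability at least $1/4$. By (1), the second costs at most $C\log(MW\Lambda/\eta)$. The neuron's output is then within $\eta H$ of $Ht_i$.

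For each other neuron, require $\langle a,\bar v_m\rangle\le-M\|\bar v_m\|_2/W^2$. This has probability at least $1/4$ and silences the neuron by (5). Adding the costs proves (a).

For (b), apply (a) to $T-1$ layers at precision $\eta/2$, and pin one further layer to $z\mapsto z/H$. Its $r^2$ weights need precision $c\eta/H$, while its biases need only precision $c\eta$. ∎

## Appendix C. Vanishing and surviving inputs

Recall that $x$ vanishes at layer $k\in[D]$ if $x_k^\phi=0$. All inputs that vanish at a given layer have the same output. In particular, $g_\phi$ takes at most $D$ values on inputs that do not survive.

**Lemma 6 (Vanishing is expensive).** *Fix $N$ inputs. The probability that there are $K$ layers at each of which one of these inputs vanishes is at most $(DN2^{-W})^K$.*

*Proof.* Given the earlier layers, a fixed input has independent, symmetric, atomless preactivations. It vanishes with probability $2^{-W}$. Take a union bound over the layers and the inputs. ∎

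**Lemma 7 (One layer).** *Let $A$ be a random weight matrix, $z\ne0$, and $Y=\|\sigma(Az)\|_2^2/(\kappa^2\|z\|_2^2)$. For $\alpha\in(0,1)$,*

$$
\mathbb E[Y^{-\alpha/2};\,Y\ge\tfrac14]\le1+\frac CW,\qquad
\mathbb E[Y^{-\alpha/2};\,0<Y<\tfrac14]\le\frac{Ce^{-3c_0W}}{1-\alpha},
$$

*where $c_0>0$ is an absolute constant.*

*Proof.* By (F1), $Y$ is the average of i.i.d. nonnegative variables $Y_j$ with $\mathbb EY_j=1$ and $\mathbb EY_j^2\le6$. The nonnegative quadratic $1-\frac\alpha2(y-1)+C(y-1)^2$ dominates $y^{-\alpha/2}$ on $[1/4,\infty)$. This gives the first bound.

Since $\mathbb Ee^{-Y_j/8}\le1-5/64$, Chernoff's bound gives $\Pr[\sum_{j\ge2}Y_j\le W/4]\le Ce^{-cW}$. For $y\le1/4$, a union bound over a positive coordinate and (F1) give

$$
\Pr[0<Y\le y]\le W\Pr[0<Y_1\le Wy]\cdot Ce^{-cW}\le Ce^{-3c_0W}\sqrt y .
$$

Summing over dyadic ranges of $y$ gives the second bound. ∎

Fix $\alpha\in[1/2,1)$ with $1-\alpha\ge e^{-c_0W}$. Consider the bias-free chain $v_0=e_1$, $v_k=\sigma(A_kv_{k-1})$, with independent uniform $W\times W$ matrices. Define

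$$
q_T=\mathbb E\big[\|v_T\|_\infty^{-\alpha};\,v_T\ne0\big].
$$

Call the chain *regular* up to time $T$ if $\|v_k\|_2\ge\frac\kappa2\|v_{k-1}\|_2$ for all $k\le T$.

**Lemma 8 (The price of survival).**

*(a) We have $q_Tq_{T'}/W\le q_{T+T'}\le q_Tq_{T'}$ and $q_T\le\sqrt W\,e^{-\alpha\lambda T+CT/W}\le\sqrt W$.*

*(b) Feed any fixed vector into the last $T$ hidden layers, where $1\le T\le D$, and fix $y\in\mathbb R^s$. The probability that it survives these layers and has output within $2$ of $y$ is at most $4q_T$.*

*(c) If $T\le e^{c_0W}$, then $\mathbb E[\|v_T\|_\infty^{-\alpha};\text{ regular up to }T]\ge q_T/2$.*

*Proof.* **A coupling.** Suppose $z,z'\ne0$ and $|z|\le|z'|$ coordinatewise. Then $|\langle a,z\rangle|$ is stochastically smaller than $|\langle a,z'\rangle|$. To see this, change one coordinate at a time, condition on the corresponding entry of $a$, and apply (F2). The sign of each inner product is uniform and independent of its magnitude. So we can couple $\sigma(Az)\le\sigma(Az')$ with equal supports.

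Likewise, $|\langle a,z\rangle|$ has a concave distribution function on $[0,M\|z\|_1]$. It is therefore stochastically smaller than $\|z\|_1|a_1|$, and the same coupling applies.

(a) Let $\Psi_T(z)$ be $q_T$ with starting point $z\in\mathbb R_+^W\setminus\{0\}$, and let $\Psi_T(0)=0$. Iterating the couplings and using homogeneity gives

$$
\|z\|_1^{-\alpha}q_T\le\Psi_T(z)\le\|z\|_\infty^{-\alpha}q_T .\tag{6}
$$

The first claim follows from $q_{T+T'}=\mathbb E\Psi_{T'}(v_T)$. For the second, apply Lemma 7 to each layer and use $\|v\|_\infty\ge\|v\|_2/\sqrt W$.

(b) The starting vector, augmented by its bias coordinate, dominates a standard basis vector. Couple the activations with $v_k$ one layer at a time, until they first vanish. On survival, the final activation $z$ satisfies $z\ge v_T\ne0$. By (F1), the first output is within $2$ of $y_1$ with conditional probability at most $\min\{1,4/\|z\|_\infty\}\le4\|v_T\|_\infty^{-\alpha}$.

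(c) By (6) and Lemma 7, paths that are irregular at step $k$ contribute at most

$$
q_{k-1}\cdot C\sqrt W\kappa^{-\alpha}e^{-2c_0W}\cdot q_{T-k}
$$

to $q_T$. We have $q_1\ge M^{-\alpha}/2\ge\kappa^{-\alpha}/2$. By (a), the contribution is thus at most $CW^{5/2}e^{-2c_0W}q_T$. The sum over $k\le T$ is at most $q_T/2$. ∎

Here is a first consequence. Take $\alpha=1/2$ and $D\ge C$, and suppose the labels are diffuse and $\tau\le1$. If $\Delta_\tau(\phi)\le1/4$, then inputs of total mass at least $1/4$ both survive and are fitted. Fubini's theorem and Lemma 8 give

$$
\Pi(\Delta_\tau\le1/4)\le16q_D\le e^{-\lambda D/3}\le e^{-3D}.\tag{7}
$$

The next lemma shows that the price in Lemma 8(b) is nearly enough to transmit a scalar.

**Lemma 9 (A scalar wire at the price of survival).** *Let $W\ge C\log(2D)$, $\alpha=1-1/(2D)$, $\eta\in(0,1/8)$ and $C\log(D/\eta)\le T\le D$. At cost*

$$
\log(1/q_D)+CL^2\big(W+\log(1/\eta)\big),
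$$

*a block of $T$ layers maps every $t\in[1/8,1]$ to a point of $\mathbb R_+$ within $\eta$ of $t$.*

*Proof.* Put $G=2MW$ and $\eta'=\eta/(32D)$. For large $W$, we have $\kappa/16\ge G^{2/5}$.

**One segment.** Consider $k+1$ layers, with $1\le k<D$. Run the bias-free chain through the first $k$ of them. Call the segment *good* if:

- the chain is regular up to time $k$;
- the first weight row $a$ of the last layer has $\gamma:=\langle a,v_k\rangle\ge\|v_k\|_2/4$;
- every other row of that layer has $\langle a,v_k\rangle\le-\|v_k\|_2/4$.

By (F1), each row condition has probability at least $1/4$. Also $\gamma\le MW\|v_k\|_\infty$ and $\|v_k\|_\infty^{1-\alpha}\le(MW)^{k/(2D)}\le MW$. Lemma 8(c) therefore gives

$$
\mathbb E[\gamma^{-1};\text{ good}]\ge\tfrac12\,4^{-W}(MW)^{-2}q_k .\tag{8}
$$

Now feed $ye_1$ into a good segment, with its biases present. They change the last preactivations by at most $G^{k+1}$. If $y\ge4G^{k+1}/\eta'$, the output is consequently $y'e_1$ with $|y'/(\gamma y)-1|\le\eta'$. In particular,

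$$
y'/y\ge(\kappa/2)^k/8\ge G^{(k+1)/10}.
$$

**Concatenation.** Apply Lemma 5(a) to the first $T_0=\lceil C'\log(D/\eta)\rceil$ layers, with $r=1$ and precision $\eta/4$. The signal becomes $Ht'$, where $|t'-t|\le\eta/4$ and $Ht'\ge H/16\ge G^{T_0/10}$.

Divide the remaining layers, except the last, into segments. A segment that starts after $m$ layers is given a length between $2$ and $m/20$. Lengths can grow geometrically, so $O(\log(2D))$ segments suffice.

Suppose all segments are good. We claim that the signal after $m$ layers, at the end of a segment, is at least $G^{m/10}$. For large $C'$ we have $G^{m/20}\ge4/\eta'$. So such a signal meets the requirement $y\ge4G^{k+1}/\eta'$ of the next segment, and the claim follows by induction. The final signal is $\Gamma t'$ up to relative error $\eta/16$, where $\Gamma=H\prod_j\gamma_j\ge1$.

**Removing the gain.** In the last layer, give the first neuron a weight in $[(1-\eta/8)/\Gamma,1/\Gamma]$ and a bias in $[0,\eta/8]$. Silence the other neurons. The output is within $\eta$ of $t$, and the conditional probability of this choice is at least $4^{-W}(\eta/16M)^2/\Gamma$.

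The segments are independent, so averaging $1/\Gamma$ produces one factor (8) for each of them. By Lemma 8(a),

$$
\prod_jq_{k_j}\ge q_{\sum_jk_j}\ge q_D/\sqrt W .
$$

Since $\log H\le\lambda T_0$, all other factors together cost at most $CL(W+L+\log(1/\eta))$. ∎

## Appendix D. Proofs of Theorems 1 and 2

**Lemma 10 (Denominator bounds).** *Under Assumption A, the following hold for every sample from the support of $\mu_X$.*

*(a) $\Pi(S)\ge e^{-B_1}$, where $B_1=CL^3(wdW+w^2d^2)+CLD$.*

*(b) If $\tau\le1$, $W\ge C\log(2D)$ and $\alpha=1-1/(2D)$, then $\Pi(S)\ge q_De^{-B_2}$, where $B_2=C(L+\log n)^7(wdW+w^2d^2)$.*

*Proof.* Choose a power of two $F\ge1$ with $F\ge8\sup_{[-X,X]^p}\|g_\theta\|_\infty$ and $\log F\le CdL$. Put $z(x)=\frac12\mathbf 1+g_\theta(x)/F\in[3/8,5/8]^s$.

(a) An encoding program runs the witness and then computes $z(x)$. A decoding program computes $\sigma(\pm(z-\frac12\mathbf 1))$, doubles these numbers $\log_2F$ times, and subtracts them at the readout. Both programs have width at most $\max\{w,C\}$ and depth at most $\ell=CdL$.

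Pin them at the two ends of the network with $\rho=e^{-C\ell L}$. Fill the layers between them using Lemma 5(b), with $r=s$ and $\eta=\rho$. By (3), the output is within $\tau/2$ of $g_\theta$, so the network lies in $S$. By (2), the cost is at most

$$
C(\ell wW+\ell^2w^2L)+s^2\lambda D+C(W+D/W+\ell L)\le B_1 .
$$

If there are too few layers for this construction, then $D\le C\ell$. In that case, pad the witness with identity layers and pin the whole program. This costs at most $C(DwW+WL+D^2w^2L)\le B_1$.

(b) We pack $z(x_i)$ into a scalar. Let $b=\lceil\log_2(4F/\tau)\rceil\le CdL$ and $\gamma=1/(10nsb)$. Choose $\zeta\in[0,1/4]$ so that the fractional parts of

$$
2^k(z_j(x_i)+\zeta),\qquad i\le n,\quad j\le s,\quad 0\le k<b,
$$

all avoid $[1/2,1/2+\gamma]$. This is possible because the excluded shifts have measure at most $nsb\gamma=1/10$.

Outside that interval, the ramp

$$
\beta(y)=\sigma\big((y-\tfrac12)/\gamma\big)-\sigma\big((y-\tfrac12)/\gamma-1\big)
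$$

equals $\mathbf 1\{y>1/2\}$. Iterating $y\mapsto2y-\beta(y)$ thus extracts the first $b$ binary digits of each $z_j(x_i)+\zeta$. The encoder lists these digits as $\beta_1,\dots,\beta_{sb}$ and outputs

$$
t=\tfrac14+\sum_{k\le sb}\beta_k3^{-k}\in[1/4,3/4].
$$

The decoder recovers the digits by iterating $y\mapsto3y-2\beta(y)$ from $y=2t-1/2$. It reassembles the coordinates, subtracts $\zeta$, and continues as in (a). On the sample, its output is within $F2^{-b}\le\tau/4$ of $g_\theta$.

The digit computations have width $O(s)$, depth $O(sb)$ and weights $O(1/\gamma)$. By Appendix A, the encoder and decoder are programs of width at most $\max\{w,C\}$ and depth at most $\ell=CdL(L+\log n)$. Pin them with $\rho=e^{-C\ell L}$ and join them by Lemma 9 with $\eta=\rho$. By (3), the additional error is at most $\tau/4$. By (2), the cost is at most $\log(1/q_D)+B_2$.

If there are too few layers, then $D\le C\ell L$. Pinning the padded witness then costs at most $B_2-\log W$, after enlarging the constant in $B_2$. This suffices because $q_D\le\sqrt W$. ∎

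### D.1 Proof of Theorem 1

A fixed parameter of risk at least $t$ fits the sample with probability at most $e^{-nt}$. By Fubini's theorem and Lemma 10(a),

$$
\Pr[\Delta_\tau(\hat\theta)\ge t]=\mathbb E\,\frac{\Pi(S\cap\{\Delta_\tau\ge t\})}{\Pi(S)}\le e^{B_1-nt}.
$$

Take $t=(B_1+\log(1/\delta))/n$. ∎

### D.2 Proof of Theorem 2

We may assume $t_n\le1$. Write $S=S_0\cup S_1$, where $S_1$ consists of the interpolators under which some training input survives, and $S_0$ is the rest.

**No survivor.** Put

$$
K=\min\big\{D+1,\ \lceil3(B_1+\log(3/\delta))/W\rceil\big\}.
$$

The conditions $n\ge CLD/W$ and $t_n\le1$ imply $n\ge4K+8\log(3/\delta)$.

Scan the sample, keeping a point whenever its label is more than $2\tau$ from all labels kept so far. While at most $D$ points have been kept, diffuseness ensures that the next is kept with conditional probability at least $1/2$. By Hoeffding's inequality, we obtain $K$ points except with probability $e^{-n/8}\le\delta/3$.

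Under any $\phi\in S_0$, these $K$ points vanish at distinct layers. This is impossible if $K=D+1$. Otherwise, Lemma 6 gives

$$
\Pi(S_0)\le(D^22^{-W})^K\le e^{-WK/3}\le e^{-B_1}\delta/3 .
$$

By Lemma 10(a), $U(S_0)\le\delta/3$.

**A survivor.** Take $\alpha=1-1/(2D)$ and a union bound over the index of the survivor. For a fixed parameter of risk at least $t_n$, the other $n-1$ points are fitted with probability at most $e^{-(n-1)t_n}$. Fubini's theorem and Lemma 8(b) give

$$
\mathbb E\,\Pi(S_1\cap\{\Delta_\tau\ge t_n\})\le4nq_De^{-(n-1)t_n}.
$$

Divide by the bound $\Pi(S)\ge q_De^{-B_2}$ of Lemma 10(b). The factor $q_D$ cancels, leaving $4ne^{B_2+1-nt_n}\le\delta/3$. The three failure probabilities sum to at most $\delta$. ∎

## Appendix E. Step networks

In this appendix, $p\le10$, $s\le9$ and $r\le18$. A quantity is *polynomial* if it is at most $(WD)^C$.

**Lemma 11 (Lookup table).** *Let $\psi:[0,1]\to[0,1]^r$ be continuous and piecewise linear, with at most $N$ breakpoints and Lipschitz constant at most $\Gamma$. Suppose $N,\Gamma\ge1$ and $1/\eta\ge1$ are polynomial. At cost $CL_0^2(N+W)$, a block of $O(N/W+L_0)$ layers maps every $t\in[0,1]$ to a point of $\mathbb R_+^r$ within $\eta$ of $\psi(t)$.*

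*Proof.* Take $\Gamma$ to be a power of two, and write

$$
\psi_i(t)=\psi_i(0)+\sum_{j=0}^N\gamma_{ij}\,\sigma(t-t_j),\qquad|\gamma_{ij}|\le2\Gamma .
$$

Let $\omega$ be the largest power of two that is at most $1/(4W(N+1))$.

We alternate narrow and wide layers. A narrow layer holds $\omega t$ and two accumulators for each $i$. A wide layer copies these and computes up to $W/2$ new hinges $\sigma(\omega t-\omega t_j)$. The next narrow layer adds the hinges to the two accumulators, with coefficients $\sigma(\pm\gamma_{ij})/(2\Gamma)$. All these activation vectors have $\ell_1$ norm at most $1/4$.

After $O(1+N/W)$ layers, subtracting the accumulators and adding a bias gives $\omega\psi_i(t)/(2\Gamma)$. We finish with $\log_2(2\Gamma/\omega)=O(L_0)$ doublings.

Pin these $\ell$ layers at precision $\rho$, using case 2 of Lemma 4 after each wide layer and case 1 elsewhere. While activations are at most $2$, pinning adds an error of at most $\nu=2(W+1)\rho$ at each neuron. The accumulated errors are at most $\ell\nu$ in the hinges, $(N+2)\ell\nu$ in the accumulators, and $CN\ell\nu\Gamma/\omega$ at the output.

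A polynomial $1/\rho$ makes all of these smaller than $\min\{\eta,1/(4W)\}$. By induction, this also preserves the required activation bounds. Every layer has a bounded number of inputs or of outputs, so it costs $O(WL_0)$. ∎

For $j\in[K]$, let $u_j\in[0,1/2]^6$ be the vector $(4j-1,4j-3)/(8K)$ with each coordinate repeated three times.

**Lemma 12 (Staircase).** *Let $K\le D$ and $H\ge16K^2$, and let $1/\eta\ge1$ be polynomial. At cost $(K+1)(5W+CL_0)$, a block of $K+1$ layers has the following property. For every $j\in[K]$ and every $t\in\mathbb R_+^6$ within $c/K^2$ of $u_j$, it maps $Ht$ to a point of $\mathbb R_+$ within $\eta$ of $1-j/K$.*

The cost does not depend on $H$, which is how the gadget avoids paying $\lambda D$.

*Proof.* Use $K$ copies of the layer $y\mapsto\sigma(Py+(1,1))$, where

$$
P=\begin{pmatrix}-1&2\\-2&3\end{pmatrix}.
$$

With three copies of each coordinate, all weights have magnitude at most $1$. The matrix $P$ fixes $(1,1)$ and maps $(4m-1,4m-3)$ to $(4m-5,4m-7)$.

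Put $h=H/(8K)\ge2K$. On input $Hu_j$, the preactivation at layer $k\le j$ is

$$
h\,\big(4(j-k)-1,\ 4(j-k)-3\big)+(k,k).
$$

Its entries are at least $h$ for $k<j$, and at most $-h/2$ for $k=j$. So the input vanishes at layer $j$, and the state at layer $k>j$ is $(k-j,k-j)$. A final layer divides one coordinate by $K$.

Pin these layers at precision $\rho=c\eta/K^3$. Since $(P-I)^2=0$, we have $\|P^k\|_{\infty\to\infty}\le1+4k$. Up to layer $j$, the preactivation error is therefore at most

$$
Ch\big(K^2\|t-u_j\|_\infty+K^3\rho\big)\le h/4 .
$$

The perturbed input still vanishes exactly at layer $j$. From then on, the error is at most $CK^3\rho\le\eta/2$. By Lemma 4, each layer costs at most $7W\log2+CL_0$. ∎

**Lemma 13 (Fitting with few output values).** *Consider a sample with at most $N\le D$ distinct inputs, divided into $K$ nonempty classes. Suppose that:*

- *the labels in class $j$ lie within $3\tau/4$ of some $c_j\in[-1,1]^s$;*
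- *inputs from different classes differ by at least $\gamma$ in their first coordinate;*
- *$X\ge1$, $1/\gamma$ and $1/\tau$ are polynomial, and $D\ge C(K+L_0)$.*

*Then*

$$
\log(1/\Pi(S))\le5KW+CL_0^2(N+W)+CD/W .
$$

*Proof.* Compose the following, all at inverse polynomial precision.

1. A pinned first layer computes $\frac12+x[1]/(4X)$.
2. A lookup table with at most $2N$ breakpoints maps a neighborhood of each value from class $j$ to $u_j$.
3. An amplifier from Lemma 5(a), with $r=6$, occupies all layers not used by the other steps.
4. The staircase produces $1-j/K$.
5. A lookup table produces $(\sigma(c_j),\sigma(-c_j))$, and a pinned readout subtracts the two halves.

The amplifier has at least $D/2$ layers, so its gain satisfies $H\ge\kappa^{D/4}\ge16K^2$. The precisions can be chosen so that the output is within $\tau/4$ of $c_j$. Adding the costs gives the claim. ∎

## Appendix F. Proof of Theorem 3

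In part (a), the witness is $(\sigma(x)-\sigma(-x))/X$. The labels are diffuse because $D$ balls of radius $2\tau$ have label mass at most $2D\tau$.

### F.1 Part (a) when $D\ge W^2$

Here $1\le n\le2cD/(WL_0^2)$. Sort the labels, and start a new class at each gap larger than $\tau/(2n)$. There are at most $n$ classes, each of diameter at most $\tau/2$. For small $c$ and large $W$, Lemma 13 gives $\Pi(S)\ge e^{-D}$. By (7), $U(\Delta_\tau\le1/4)\le e^{-2D}$.

### F.2 Part (a) when $D<W^2$

Here $1\le n\le W/L_0$, so $\lambda\le L_0\le W$. We will choose $X$ first and then take $W\ge4X$ large. The constants $C_1,C_2$ below do not depend on $X$. Write the first-layer features as $h_j(x)=\sigma(\omega_jx+\beta_j)$.

**Denominator.** Pin the first neuron to $\frac12+x/(4X)$, up to error $c\tau$. Require $\lfloor W/3\rfloor$ other neurons to have $\omega_j,\beta_j\ge M/2$, and another $\lfloor W/3\rfloor$ to have $-\omega_j,\beta_j\ge M/2$. This costs $O(W)$ and ensures that

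$$
\sum_jh_j(x)\ge MW(1+|x|)/8\qquad\text{for all }x .
$$

We claim that a second-layer neuron is then silent on all of $\mathbb R$ with probability bounded below by an absolute constant. Let $Q$ make its weights $a_j$ independent with density $(1-\vartheta a/M)/(2M)$, where $\vartheta=144/\sqrt W$. Their mean is $-\vartheta M/3$.

Order the first-layer neurons of each slope sign by their kinks $-\beta_j/\omega_j$. Those active at a given $x$ form an initial or a final segment. Apply Kolmogorov's maximal inequality to the four corresponding sequences of partial sums, two for slopes and two for biases. With $Q$-probability at least $1/2$,

$$
\Big|\sum_j(a_j+\vartheta M/3)h_j(x)\Big|\le6M^2\sqrt W(1+|x|)\qquad\text{for all }x .
$$

On this event, $\sum_ja_jh_j\le0$ everywhere. Since $\mathbb E_\Pi(dQ/d\Pi)^2=(1+\vartheta^2/3)^W\le C$, Cauchy–Schwarz shows that its $\Pi$-probability is at least $c$. Requiring a negative bias proves the claim.

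Silence all second-layer neurons but the first. Pin that neuron's first weight to $1$ and its bias to $0$. Require also that $|\sum_{j\ge2}a_jh_j(x_i)|\le c\tau$ at each training input. By (1), this neuron costs $O(nL_0)=O(W)$.

Apply Lemma 5(b), with $r=1$, to layers $3,\dots,D-1$. Pin the last layer and the readout to $t\mapsto4(t-\frac12)$, using four copies of each of $\sigma(\pm(t-\frac12))$. The resulting networks fit the sample. Since $D/W\le W$,

$$
\Pi(S)\ge e^{-\lambda D-C_1W}.\tag{9}
$$

**Numerator.** Take $\alpha=1-W^{-2}$. By Lemma 8(a),

$$
q_{D-1},\,q_{D-2}\le e^{-\lambda D+C_2W}.\tag{10}
$$

Put $\epsilon=1/(50X^2)$. Call an input *successful* if it survives and is fitted within $\tau$. If $\Delta_\tau(\phi)\le\epsilon$, the unsuccessful inputs have mass at most $\epsilon+D\tau=\epsilon+W^{-6}$.

Divide $[-X,X]$ into $W$ equal cells. Call a first-layer neuron *steep* if $|\omega_j|\ge M/X$. Its kink then lies in $[-X,X]$. Let $\mathcal F$ be the event that the kinks of steep neurons occupy at least $W/X^2$ cells.

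A neuron fails to be steep with probability $1/X$, and its kink has density at most $1/4$. A union bound over sets of cells gives $\Pi(\mathcal F^c)\le2^W(3/(2X))^W$. By Fubini's theorem and Lemma 8(b),

$$
\Pi(\Delta_\tau\le\epsilon,\ \mathcal F^c)\le8(3/X)^Wq_{D-1}.\tag{11}
$$

**Test points.** Now fix a first layer in $\mathcal F$. At least $W/(2X^2)$ cells contain kinks of steep neurons with a common slope sign. Divide these cells, in order, into $m\ge W/(11X^2)$ groups of five.

In each group, take such a neuron from the first, third and fifth cells. A linear combination of the three is a hat function of height $1$, supported between the outer kinks. Its coefficients have magnitude at most $W/M$, and its value on the third cell is at least $1/2$.

Draw independent uniform test points $z_1,\dots,z_m$, one from the third cell of each group. If $\Delta_\tau(\phi)\le\epsilon$, the expected number of unsuccessful test points is at most $W(\epsilon+W^{-6})\le m/4$. So at least $m/2$ of them are successful with probability at least $1/2$.

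Split each cell into $W^4$ equal pieces, and let $z_i^0$ be the left endpoint of the piece containing $z_i$. Rescaling the hat functions gives vectors $\nu_i$ with disjoint supports such that

$$
\|\nu_i\|_\infty\le2W/M,\qquad\langle\nu_i,h(z_k^0)\rangle=\mathbf 1\{i=k\}.
$$

Define

$$
E=\sum_{i\le m}\big(h(z_i)-h(z_i^0)\big)\nu_i^\top .
$$

Then $(I+E)h(z_i^0)=h(z_i)$, and every column of $E$ has $\ell_1$ norm at most $4X/W^3\le W^{-2}$. From the second layer on, $z_i$ behaves exactly as $z_i^0$ would if $A_2$ were replaced by $A_2(I+E)$.

The entries of $A_2(I+E)$ are bounded by $M(1+W^{-2})$, and $|\det(I+E)|\ge(1-W^{-2})^W$. Let $\tilde A$ be uniform on the cube of matrices with entries bounded by $M(1+W^{-2})$. Given the test points, the density of $A_2(I+E)$ is at most

$$
\Big(\frac{1+W^{-2}}{1-W^{-2}}\Big)^{W^2}\le8
$$

times the density of $\tilde A$. At the price of a factor $8$, we may therefore evaluate the network with second layer $\tilde A$ at the points $z_i^0$. This network is independent of the offsets $z_i-z_i^0$.

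Fix a set of $\lceil m/2\rceil$ indices. Given this network and the points $z_i^0$, each label $z_i/X$ is fitted with probability at most $\tau W^5\le1/W$, independently. For all these indices to be successful, the first must also survive layers $3,\dots,D$ with output in $[-2,2]$. By Lemma 8(b), that has probability at most $4q_{D-2}$. A union bound over index sets gives

$$
\Pi(\Delta_\tau\le\epsilon,\ \mathcal F)\le2\cdot8\cdot2^mW^{-m/2}\cdot4q_{D-2}.\tag{12}
$$

Combining (9)–(12),

$$
U(\Delta_\tau\le\epsilon)\le e^{(C_1+C_2)W}\Big[8(3/X)^W+64(4/W)^{W/(22X^2)}\Big].
$$

Take $X=3e^{C_1+C_2+1}$. For large $W$, the right side is at most $1/10$. This proves part (a).

### F.3 Part (b)

We first find a problem for which $U(\Delta_\tau\le c)\le1/10$ on every training set with at most $N^*$ distinct inputs. Let $C'$ be a large constant. If $D\le C'L_0^2W$ or $W\le C'L_0$, part (a) supplies such a problem. Assume that neither inequality holds.

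**The problem.** Put $k=\lfloor D/(20W)\rfloor\ge D/(21W)$ and $\tau=1/(4k)$. A *type* is a vector

$$
u=\big(4\tau j,\ \tfrac34\tau e\big)\in[-1,1]^9,\qquad j\in[k],\quad e\in\{\pm1\}^8 .
$$

Let $\Omega\subset[-1,1]^{10}$ contain $D$ points $x=(x[1],u)$ of each type. Their first coordinates are the distinct numbers $1/|\Omega|,2/|\Omega|,\dots,1$. Thus $|\Omega|=256kD\le D^2$.

Let $\mu_X$ be uniform on $\Omega$. For signs $\xi:\Omega\to\{\pm1\}$, define

$$
f_\xi(x)=u+\tfrac\tau2\,\xi(x)\,(0,1,\dots,1).
$$

The network $x\mapsto\sigma(u)-\sigma(-u)$ is a witness with $w=18$ and $d=1$.

**Denominator.** Classify the inputs by the pair $(j,\xi(x))$. There are at most $2k$ classes. The labels in a class lie within $3\tau/4$ of $(4\tau j,\frac\tau2\xi,\dots,\frac\tau2\xi)$. For every $\xi$ and every sample with at most $N^*$ distinct inputs, Lemma 13 gives

$$
\log(1/\Pi(S))\le10kW+CL_0^2(N^*+W)+CD/W\le D .
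$$

**Numerator.** Call $x$ *safe* for $\phi$ if $g_\phi(x)$ is within $\tau$ of both possible labels of $x$. This notion does not depend on $\xi$. At a safe input, the first output is within $\tau$ of $4\tau j$, and the others are within $\tau/2$ of $\frac34\tau e$. So the output determines the type.

Suppose at least half of $\Omega$ is safe. Then at least $128k$ types contain a safe input. Either a safe input survives, or safe inputs vanish at $128k$ distinct layers. By Lemma 8 with $\alpha=1/2$ and Lemma 6, such parameters have total probability at most

$$
D^2e^{-3D}+(D^32^{-W})^{128k}\le D^2e^{-3D}+e^{-128kW/3}\le2e^{-2D}.
$$

Fix any other parameter, and draw $\xi$ uniformly. Each unsafe input is an error with probability at least $1/2$, independently. By Hoeffding's inequality, the risk is at most $1/8$ with probability at most $e^{-|\Omega|/16}\le e^{-16D}$.

Averaging over the parameter, we find a fixed $\xi$ with $\Pi(\Delta_\tau\le1/8)\le3e^{-2D}$. For this $\xi$, every sample with at most $N^*$ distinct inputs has $U(\Delta_\tau\le1/8)\le3e^{-D}\le1/10$.

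**All sample sizes.** Let $\mu$ be the input distribution obtained above, in either case. Fix $x_*$ in its support, and put

$$
\mu_X=(1-\epsilon)\delta_{x_*}+\epsilon\mu,\qquad\epsilon=\min\{1,N^*/(20n)\}.
$$

By Markov's inequality, the sample has at most $N^*/2+1\le N^*$ distinct inputs with probability at least $9/10$. The law $U$ depends only on those inputs and their labels. The risk under $\mu_X$ is at least $\epsilon$ times the risk under $\mu$. Hence $\Delta_\tau(\hat\theta)\ge c\epsilon$ with probability at least $4/5$. ∎
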